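# Limits of the TAP theory of Hopfield networks: ring correlations and a first-order transition for modified patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakanishi and Takayama obtained the TAP free energy of the Hopfield model at load $\alpha$, and its transition temperature $T_{\rm SG}=1+\sqrt\alpha$, from two properties of the couplings: their ring correlations and their largest eigenvalue. We examine how much these properties imply. For every norm-bounded sequence of coupling matrices with the Hopfield ring sums, uniformly in the site weights, the TAP expression bounds the free energy from above at $T\ge T_{\rm SG}$, up to $o(N)$. If the largest eigenvalue is also that of the Hopfield model, the expression is exact at all magnetizations for $T\ge1+2\sqrt\alpha$, and this temperature cannot be lowered. At zero field and $T\ge T_{\rm SG}$ we find the lowest free energy obtainable by changing a vanishing fraction of the bits of random patterns under a bound on the largest eigenvalue. Changing an arbitrarily slowly growing number of patterns attains it. With the limiting ring sums, spectrum and largest eigenvalue all preserved, the resulting network has a first-order transition above $1+\frac65\sqrt\alpha$.

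## 1. Introduction

A neural network stores its memories in the couplings between neurons. In the model of Hopfield [1], $N$ Ising spins interact through the Hebbian matrix of $p\simeq\alpha N$ random binary patterns. Amit, Gutfreund and Sompolinsky [2] found by the replica method that its paramagnetic phase ends in a continuous transition at $T_{\rm SG}=1+\sqrt\alpha$. The paramagnetic free energy is rigorously established [3], and the model has recently been treated at low temperatures as well [4, 5]. These results concern independent random patterns.

The approach of Thouless, Anderson and Palmer (TAP) [6] deals with one sample at a time. Nakanishi and Takayama (NT) [7] developed it for the Hopfield model by means of Plefka's expansion [8]. They found that ring products $J_{i_1i_2}J_{i_2i_3}\cdots J_{i_ni_1}$ of every length contribute, and they summed these contributions; see also [9, 10]. On linearizing the resulting equations they obtained the criterion

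$$T+\frac{\alpha}{T-1}=J_{\max}\tag{1}$$

for the transition, where $J_{\max}$ is the largest eigenvalue of the couplings. For random patterns $J_{\max}$ tends to

$$\lambda_0=1+2\sqrt\alpha ,$$

and (1) gives $T_{\rm SG}$.

This argument evaluates only ring sums and $J_{\max}$. It is therefore natural to ask whether its conclusions extend to every network sharing these data. For spherical spins the spectrum and its edges do determine the free energy at every temperature [11].

Our purpose is to find how far such an extension can go for Ising spins. The ring sums, required uniformly in the site weights, give one inequality between the true and the TAP free energies all the way down to $T_{\rm SG}$. Together with $J_{\max}$ they give the opposite inequality, at all magnetizations, exactly down to $\lambda_0$. They do not determine the temperature or the order of the zero-field transition. Among networks that differ from a random one in a vanishing fraction of the pattern bits, we find the highest possible transition temperature and construct a network that attains it.

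Section 2 treats the validity of the TAP free energy, and section 3 the transition temperature. In section 4 we compare with earlier work and say what remains open. Three lemmas are proved in the appendices.

## 2. Validity of the TAP Free Energy

Fix $\alpha>0$ and let $N\to\infty$ with $p/N\to\alpha$. A coupling matrix $J$ is a real symmetric $N\times N$ matrix with zero diagonal. We always consider sequences of matrices and suppress the index $N$. The Hebbian matrix of the patterns $\xi\in\{\pm1\}^{N\times p}$ is

$$J(\xi)=N^{-1}\xi\xi^{\mathsf T}-p/N .$$

*Random patterns* are the $N\times p$ corners of an infinite array of independent uniform signs. For them $J_{\max}\to\lambda_0$ almost surely [12]. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\bar d=N^{-1}\sum_id_i$ for the mean of a vector. Throughout, $T=1/\beta>1$.

Let $Z=\sum_S\exp(\frac\beta2S^{\mathsf T}JS)$, where $S\in\{\pm1\}^N$. The free energy at magnetization $m\in[-1,1]^N$, multiplied by $\beta$, is

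$$
\begin{aligned}
G(m)&=\sup_h\Big[h\cdot m-\ln\sum_Se^{\frac\beta2S^{\mathsf T}JS+h\cdot S}\Big]\\
&=\min_{\nu:\ \langle S\rangle_\nu=m}\Big[-H(\nu)-\frac\beta2\langle S^{\mathsf T}JS\rangle_\nu\Big],
\end{aligned}\tag{2}
$$

where $H(\nu)$ is the entropy of the probability measure $\nu$. The function $G$ is convex and continuous, and $\min G=-\ln Z$. The expression of NT is

$$G_{\rm TAP}(m)=-\frac\beta2m^{\mathsf T}Jm-\sum_is(m_i)-N\omega\big(\beta(1-q)\big),\qquad q=\frac{|m|^2}N,\tag{3}$$

with

$$s(x)=-\frac{1+x}2\ln\frac{1+x}2-\frac{1-x}2\ln\frac{1-x}2,\qquad \omega(x)=-\frac\alpha2\big[x+\ln(1-x)\big].$$

To reach (3), NT replace each ring product in a weighted sum by its mean $\alpha/N^{n-1}$. We take the validity of this replacement as our hypothesis. For weights $d=(d^1,\dots,d^n)$ with $d^k\in[-1,1]^N$, put

$$R_n(J;d)=\frac1N\sum_{i_1,\dots,i_n\ {\rm distinct}}\ \prod_{k=1}^nd^k_{i_k}J_{i_ki_{k+1}},\qquad i_{n+1}=i_1 .$$

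We call $J$ *ring-regular* if $\|J\|$ is bounded and, for each fixed $n\ge2$,

$$\sup_d\Big|R_n(J;d)-\alpha\prod_{k=1}^n\overline{d^k}\Big|\to0.\tag{4}$$

This is a deterministic condition.

For $d\in[0,1]^N$, define a matrix on the index set $\{i:d_i>0\}$ by

$$A(d)={\rm diag}(1/d_i)+\gamma(\bar d)-\beta J,\qquad \gamma(x)=\frac{\alpha\beta^2x}{1-\beta x}.\tag{5}$$

The following facts are proved in Appendix A.

**Lemma 1.**

(a) *For almost all random patterns $\xi$, the matrix $J(\xi)$ is ring-regular. So is $J(\xi')$ for every binary $\xi'$ that differs from $\xi$ in $o(N^2)$ entries and has bounded $J_{\max}$.*

(b) *Every ring-regular $J$ has the limiting eigenvalue distribution of the Hopfield model.*

(c) *Let $J$ be ring-regular, $T\ge T_{\rm SG}$ and $\epsilon>0$. Uniformly over those $d\in[0,1]^N$ with $A(d)\succeq\epsilon$,*

$$N^{-1}{\rm Tr}\,A(d)^{-1}=\bar d+o(1).\tag{6}$$

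Our examples come from the next lemma, which places a binary vector at the top of the spectrum. It is proved in Appendix B.

**Lemma 2.** *Let $\xi$ be any binary patterns with $\limsup J_{\max}\le\lambda$, where $\lambda>0$. Let $r_N\to\infty$, and let $B$ be a set of sites with $|B|/N\to\sigma>0$. There exist a vector $\eta$, equal to $\pm1$ on $B$ and to $0$ elsewhere, and binary $\xi'$ differing from $\xi$ in at most $\min(r_N,N^{1/4})$ patterns, such that*

$$J_{\max}(\xi')\to\lambda,\qquad \eta^{\mathsf T}J(\xi')\eta/|B|\to\lambda .\tag{7}$$

**Theorem 1.**

(a) *If $J$ is ring-regular and $T\ge T_{\rm SG}$, then $G(m)\le G_{\rm TAP}(m)+o(N)$ uniformly in $m$.*

(b) *If $J$ is ring-regular and $T\ge\limsup J_{\max}$, then $G(m)=G_{\rm TAP}(m)+o(N)$ uniformly in $m$. When $J_{\max}\to\lambda_0$, this covers all $T\ge1+2\sqrt\alpha$.*

(c) *For each $1<T<1+2\sqrt\alpha$ there are binary patterns whose Hebbian matrix is ring-regular, has $J_{\max}\to\lambda_0$, and satisfies $\liminf N^{-1}\sup_m|G-G_{\rm TAP}|>0$.*

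*Proof.* We use a maximum principle. It shows that a slightly perturbed difference of $G$ and $G_{\rm TAP}$ can be extremal only near a corner of the cube, where the two functions agree.

Given $m$, put $d_i=1-m_i^2$, so that $\bar d=1-q$. A measure $\nu$ with mean $m$ has entropy at most $\sum_is(m_i)$, with equality for the product measure. Its covariance $\chi$ satisfies $|{\rm Tr}\,J\chi|\le\|J\|N\bar d$. Hence (2) gives

$$|G(m)-G_{\rm TAP}(m)|\le CN\bar d.\tag{8}$$

Next hold fixed the coordinates with $m_i=\pm1$ and differentiate in the others. On this face of the cube, $G$ is the Legendre transform for the remaining spins, plus an affine function. With $\chi$ the covariance of these spins, we have

$$\nabla^2G=\chi^{-1},\qquad{\rm Tr}\,\chi=N\bar d,\qquad \nabla^2G_{\rm TAP}=A-\frac{2\gamma'(\bar d)}Nmm^{\mathsf T},\tag{9}$$

where $A=A(d)$. We write $g=N^{-1}{\rm Tr}\,A^{-1}$. At a corner $\bar d=0$, and (9) will not be needed.

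(a) Fix $\epsilon>0$ and let $m$ maximize $G-G_{\rm TAP}+\frac\epsilon2|m|^2$. Since $\gamma'>0$, the second-order condition gives $0\prec\chi^{-1}\preceq A-\epsilon$. Therefore

$$\bar d\ \ge\ N^{-1}{\rm Tr}(A-\epsilon)^{-1}\ \ge\ g+\epsilon N^{-1}{\rm Tr}A^{-2}\ \ge\ g+\epsilon g^2 .$$

The same condition makes (6) applicable, so $g=\bar d+o(1)$. This forces $\bar d\to0$. By (8), the maximum is at most $\epsilon N/2+o(N)$. As $\epsilon$ is arbitrary, (a) follows.

(b) Both $G/N$ and $G_{\rm TAP}/N$ are locally Lipschitz in $\beta$, uniformly in $m$ and $N$. We may therefore assume $T>\limsup J_{\max}$. Then $\beta J\preceq1-\kappa$ for some $\kappa>0$ and all large $N$. Lemma 1(b) gives $T>\lambda_0$, whence $2\gamma'(\bar d)\le2\alpha/(T-1)^2\le\frac12$. Since $1/d_i\ge1+m_i^2$ and $mm^{\mathsf T}/N\preceq{\rm diag}(m_i^2)$, we obtain

$$A\succeq\nabla^2G_{\rm TAP}\succeq\kappa .$$

Let $m$ minimize $G-G_{\rm TAP}-\frac\epsilon2|m|^2$. Then $\chi\preceq(\nabla^2G_{\rm TAP}+\epsilon)^{-1}$. The matrix on the right differs from $(A+\epsilon)^{-1}$ by a matrix of rank at most one and norm at most $1/\kappa$. Concavity of $x/(1+\epsilon x)$ now gives

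$$\bar d\ \le\ N^{-1}{\rm Tr}(A+\epsilon)^{-1}+\frac1{\kappa N}\ \le\ \frac g{1+\epsilon g}+o(1).$$

Again (6) forces $\bar d\to0$, and the minimum is at least $-\epsilon N/2-o(N)$. Together with (a), this proves (b).

(c) Since $\beta\lambda_0>1$, we can choose $\sigma\in(0,1)$ with $\beta\lambda_0>1+\gamma(\sigma)$. Apply Lemma 2 to random patterns with $\lambda=\lambda_0$. The matrix $J(\xi')$ is ring-regular by Lemma 1(a). Let $m(t)$ equal $t\eta$ on $B$ and $1$ elsewhere. By (7),

$$
\begin{aligned}
&\lim_{N\to\infty}\frac1N\Big[G_{\rm TAP}(m(0))-\tfrac12G_{\rm TAP}(m(t))-\tfrac12G_{\rm TAP}(m(-t))\Big]\\
&\qquad=\tfrac12\beta\lambda_0\sigma t^2+\sigma[s(t)-\ln2]+\omega\big(\beta\sigma(1-t^2)\big)-\omega(\beta\sigma)\\
&\qquad=\tfrac12\sigma t^2\big[\beta\lambda_0-1-\gamma(\sigma)\big]+O(t^4).
\end{aligned}
$$

This is positive for a small fixed $t$. For the convex function $G$ the same combination is nonpositive. The two functions therefore differ by order $N$ at one of the three points. ∎

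## 3. Highest Transition Temperature

We now set the external field to zero. At the paramagnetic solution $m=0$, the TAP value of $N^{-1}\ln Z$ is

$$f_0(T)=\ln2+\omega(\beta).$$

For a given bound $\lambda\ge\lambda_0$ on the largest eigenvalue, define

$$f_\lambda(T)=\max_{0\le q\le1}\Big[\frac{\beta\lambda}2q+s(\sqrt q)+\omega\big(\beta(1-q)\big)\Big].\tag{10}$$

We need an upper bound on $\ln Z$ that survives changes made with full knowledge of the patterns. It is proved in Appendix C.

**Lemma 3.** *For almost all random patterns $\xi$ the following holds. For every $T>1$ and every sequence of coupling matrices with $\|J\|$ bounded and $\|J-J(\xi)\|_F^2=o(N)$,*

$$\ln Z\le-\min_mG_{\rm TAP}(m)+o(N).$$

**Theorem 2.** *For almost all random patterns $\xi$, the following holds for every $\lambda\ge\lambda_0$.*

(a) *Let the binary patterns $\xi'$ differ from $\xi$ in $o(N^2)$ entries and satisfy $\limsup J_{\max}\le\lambda$. For every $T\ge T_{\rm SG}$, the network $J(\xi')$ has $\ln Z=-\min G_{\rm TAP}+o(N)$ and*

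$$f_0(T)-o(1)\le N^{-1}\ln Z\le f_\lambda(T)+o(1).\tag{11}$$

(b) *For any $r_N\to\infty$ there is such a $\xi'$, differing from $\xi$ in at most $r_N$ patterns, with $J_{\max}\to\lambda$ and $N^{-1}\ln Z\to f_\lambda(T)$ for all $T\ge T_{\rm SG}$.*

*Proof.* (a) Both $\|\xi\|$ and $\|\xi'\|$ are $O(\sqrt N)$. If the two arrays differ in $k$ entries, then

$$\|J(\xi')-J(\xi)\|_F\le N^{-1}(\|\xi\|+\|\xi'\|)\,\|\xi'-\xi\|_F\le C\sqrt{k/N}.\tag{12}$$

Thus Lemma 3 applies. Lemma 1(a) and Theorem 1(a) give the opposite inequality, so $\ln Z=-\min G_{\rm TAP}+o(N)$.

Taking $m=0$ gives the lower bound in (11). For the upper bound, note that

$$s(\sqrt q)=\ln2-\sum_{j\ge1}\frac{q^j}{2j(2j-1)}$$

is concave in $q$. Hence $\sum_is(m_i)\le Ns(\sqrt q)$, while $m^{\mathsf T}Jm\le NqJ_{\max}$.

(b) Apply Lemma 2 with $B$ the set of all sites. By (7), $-N^{-1}G_{\rm TAP}(\sqrt q\,\eta)$ tends to the bracket in (10) for every $q$. The claim follows from (a). ∎

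The number of changes in (b) is nearly the least possible. Changing $o(N)$ bits moves $J$ by $o(1)$ in operator norm, and hence moves $\ln Z$ by $o(N)$. By contrast, every budget of $b_N$ bits with $N\ll b_N\ll N^2$ has the same optimum (10).

Let us locate the transition of (10). Define

$$T_*(\lambda)=\sup\{T\ge T_{\rm SG}:f_\lambda(T)>f_0(T)\},$$

and let $T_{\rm lin}(\lambda)\ge T_{\rm SG}$ be the larger root of (1) with $J_{\max}=\lambda$. By Theorem 2, $T_*$ is the highest temperature at which any of the modified networks can leave the paramagnetic free energy.

**Theorem 3.** *We have $f_\lambda>f_0$ for $T_{\rm SG}\le T<T_*$, and $f_\lambda=f_0$ for $T\ge T_*$. Moreover:*

(a) *If $\lambda\ge1+4\sqrt{\alpha/3}$, then $T_*=T_{\rm lin}$.*

(b) *If $\lambda_0\le\lambda<1+4\sqrt{\alpha/3}$, then $T_{\rm lin}<T_*<1+\sqrt{3\alpha}$. The transition is of first order, in that $f_\lambda$ is not differentiable at $T_*$.*

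(c) *For every $\alpha>0$, $\ T_*(\lambda_0)>1+\frac65\sqrt\alpha$.*

*Proof.* Differentiating the bracket in (10), we find

$$2T(f_\lambda-f_0)=\max_q\Psi(T,q),\qquad\Psi(T,q)=\int_0^q\psi(T,x)\,dx,$$

where

$$\psi(T,q)=\lambda-T\phi(q)-\frac{\alpha(1-q)}{T-1+q},\qquad\phi(q)=\sum_{j\ge0}\frac{q^j}{2j+1}.\tag{13}$$

For $T\ge T_{\rm SG}$ and $0<q<1$ we have

$$\partial_T\psi=-\phi(q)+\frac{\alpha(1-q)}{(T-1+q)^2}<0 .$$

The temperatures with $f_\lambda>f_0$ therefore form an interval $[T_{\rm SG},T_*)$, which the cases below show to be nonempty and bounded. The function $\psi$ is strictly concave in $q$, and

$$\psi(T,0)=\lambda-T-\frac\alpha{T-1},\qquad\partial_q\psi(T,0)=T\Big[\frac\alpha{(T-1)^2}-\frac13\Big].\tag{14}$$

(a) The hypothesis means $T_{\rm lin}\ge1+\sqrt{3\alpha}$. For $T\ge T_{\rm lin}$ both quantities in (14) are nonpositive, so $\psi\le0$. For $T_{\rm SG}\le T<T_{\rm lin}$ the first is positive.

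(b) At $T=T_{\rm lin}$ the first quantity in (14) vanishes and the second is positive. Hence $T_*>T_{\rm lin}$. At $T=1+\sqrt{3\alpha}$ we have $\Psi<0$ for all $q>0$, so $T_*\le1+\sqrt{3\alpha}$.

Since $\psi(T_*,0)<0$, the maximizing $q$ stays away from zero as $T\uparrow T_*$. A limit point $q_*>0$ satisfies $\Psi(T_*,q_*)=0$, which excludes $T_*=1+\sqrt{3\alpha}$. Because $\partial_T\Psi(T_*,q_*)<0$, we have $f_\lambda-f_0\ge c(T_*-T)$ just below $T_*$, with $c>0$. Above $T_*$ the difference is zero.

(c) Put $a=\sqrt\alpha$, $T=1+\frac65a$, and substitute $1-q=T/(1+aw)$ with $w\ge\frac65$. The bound $\phi\le1+q/[3(1-q)]$ gives

$$\psi\ge a\,k(w),\qquad k(w)=\frac65-\frac w3-\frac1w,\qquad dq=\frac{aT\,dw}{(1+aw)^2}.$$

On $[\frac65,2]$ the concave function $k$ changes sign once, from negative to positive, while $w^2/(1+aw)^2$ increases. The value of $\Psi$ at $w=2$ is therefore at least a positive multiple of

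$$\int_{6/5}^2\frac{k(w)}{w^2}\,dw=\frac8{45}-\frac13\ln\frac53>0 .\qquad∎$$

As an illustration, a numerical evaluation of (10) at $\alpha=1$ gives $T_*(\lambda_0)\approx2.26$, against $T_{\rm SG}=2$.

For $T_{\rm SG}\le T<T_*$, the vector $\eta$ of Theorem 2(b) acts as a hidden memory. If $q>0$ is a maximizer in (10), then $\pm\sqrt q\,\eta$ minimize $G$ up to $o(N)$. By (2), a field $h=\epsilon\eta$ raises $\ln Z$ by at least $\epsilon\sqrt q\,N-o(N)$ for every $\epsilon>0$. The network is thus spontaneously magnetized along $\eta$.

## 4. Discussion

Nothing above contradicts the value of $T_{\rm SG}$ for independent patterns. The results show which part of the NT argument needs further information. For the modified networks their free energy remains correct down to $T_{\rm SG}$, provided that it is minimized globally. The step that fails is the linearization. Criterion (1) gives the highest transition temperature in this class if and only if the eigenvalue bound is at least $1+4\sqrt{\alpha/3}$, and the Hopfield value $1+2\sqrt\alpha$ is smaller for every $\alpha$.

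The idea of hiding a binary vector at the top of a random spectrum is due to Bandeira, Kunisky and Wein [13], who used it to study certification of the ground-state energy of the Sherrington–Kirkpatrick (SK) model. Earlier, Marinari, Parisi and Ritort [14] found crystalline states in deterministic models that otherwise behave like random ones. The additions here are the realization by a few binary Hebbian patterns, the exact free energy at $T\ge T_{\rm SG}$, and the proof that no change of $o(N^2)$ bits does better.

Theorem 1 may be compared with two kinds of results. For orthogonally invariant random couplings, the replica-symmetric free energy was proved at sufficiently high temperature by Fan and Wu [15]. For arbitrary couplings, the standard high-temperature hypothesis is $\beta(J_{\max}-J_{\min})<1$ [16]; see Montanari and Ren [17] for free energies under a spectral condition. For the Hopfield spectrum this hypothesis reads $T>(1+\sqrt\alpha)^2$ when $\alpha\le1$, and $T>4\sqrt\alpha$ when $\alpha\ge1$. Under (4), Theorem 1(b) reaches the lower temperature $1+2\sqrt\alpha$ without any randomness, and Theorem 1(c) shows that this is the limit.

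Several ingredients of the proofs come from elsewhere. Equation (6) is the traced form of the consistency condition of Opper and Winther [18]. For the SK model at $\beta<1/2$, Davies, Lee, Sandhu and Shi [19] use convexity of the TAP free energy and control of the diagonal of its inverse Hessian for sampling. Our maximum principle uses the same two properties in Theorem 1(b), and needs no convexity in Theorem 1(a). Loss of convexity above the transition was shown for the SK model by Gufler, Schertzer and Schmidt [20]. In Appendix C, the use of many nearly orthogonal replicas to obtain uniformity in $m$ follows Subag and Chen, Panchenko and Subag [21]. A related TAP upper bound is due to Belius [22].

Two questions are left open. First, for the whole class of ring-regular matrices with $J_{\max}\to\lambda_0$, we have shown only that the highest zero-field transition temperature lies in $[T_*(\lambda_0),\lambda_0]$. We have determined it exactly for modifications of $o(N^2)$ pattern bits. Second, we have not determined the extremal free energy below $T_{\rm SG}$.

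## Appendix A. Ring Sums and the Green Function

Here we prove Lemma 1. With $D^k={\rm diag}(d^k)$, put

$$M_n(J;d)=N^{-1}{\rm Tr}(D^1JD^2J\cdots D^nJ).$$

**Ring sums and traces.** The indicator that $i_1,\dots,i_n$ are distinct is $\prod_{k<l}(1-\delta_{i_ki_l})$. Each $\delta_{i_ki_l}$ is the mean of $\varepsilon_{i_k}\varepsilon_{i_l}$ for a uniform random sign vector $\varepsilon$. Expanding the product gives

$$R_n(J;d)=\sum_E(-1)^{|E|}\,\mathbb E\,M_n(J;d^E).\tag{A1}$$

Here $E$ runs over sets of pairs $k<l$. To form $d^E$, one multiplies $d^k$ and $d^l$ entrywise by a common sign vector, independently for each pair in $E$.

For matrices of bounded norm, (A1) implies that $R_n$ is bounded and that

$$|R_n(J;d)-R_n(J';d)|\le C_n\|J-J'\|_F/\sqrt N.\tag{A2}$$

We claim that any two ring-regular sequences satisfy

$$\sup_d|M_n(J;d)-M_n(J';d)|\to0.\tag{A3}$$

For $n=1$ both traces vanish. For the induction step, it suffices by (4) and (A1) to compare the terms with $E\ne\emptyset$. Averaging over the sign vector of one pair of $E$ turns such a term into an average of expressions $N^{-1}\sum_iU_{ii}V_{ii}$. Here $U$ and $V$ are products of fewer than $n$ factors $DJ$.

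Let $U'$ and $V'$ be the corresponding products for $J'$. Absorb the signs of $U_{ii}-U'_{ii}$ into the first diagonal factor. The induction hypothesis then gives $N^{-1}\sum_i|U_{ii}-U'_{ii}|\to0$ uniformly. The same holds for $V$, and all these entries are bounded. This proves (A3).

**Proof of (a).** For a large constant $C$, the event $\Omega=\{\|\xi\|\le C\sqrt N\}$ has probability at least $1-e^{-N}$. By (12) and (A2), two points of $\Omega$ whose values of $R_n$ differ by $\epsilon$ are at Hamming distance at least $cN^2$, where $c=c(n,\epsilon)>0$.

Two subsets of $\{\pm1\}^{Np}$ at Hamming distance $t$ have probabilities whose product is at most $e^{-t^2/Np}$ [23]. Thus, for fixed $d$, the probability that $\Omega$ occurs and $R_n$ differs by more than $\epsilon$ from its median on $\Omega$ is at most $e^{-c'N^2}$ for large $N$.

For distinct indices the ring product has mean $p/N^n$. Hence $\mathbb ER_n=\alpha\prod_k\overline{d^k}+o(1)$, uniformly in $d$. Since $|R_n|$ is bounded by a power of $N$, the median has the same asymptotics.

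On $\Omega$, $R_n$ is bounded and multilinear in $d$, so it is Lipschitz in the maximum norm. A union bound over a net of $e^{O(N)}$ weights and the Borel–Cantelli lemma prove (4). The statement for $\xi'$ follows from (12) and (A2).

**Proof of (b).** In (A3) take all weights equal to one and $J'=J(\xi)$.

**Proof of (c).** Take any sequence $d$ with $A(d)\succeq\epsilon$. The functions $g_N(z)=N^{-1}{\rm Tr}(A+z)^{-1}$ are analytic and locally uniformly bounded on ${\rm Re}\,z>-\epsilon$. Passing to a subsequence, assume that $g_N\to g$ locally uniformly and that the empirical law of the $d_i$ converges to a law $\rho$ with mean $\delta$. We must show $g(0)=\delta$.

For large real $z$ we expand

$$g_N(z)=\sum_{n\ge0}\beta^nN^{-1}{\rm Tr}\,L(JL)^n,\qquad L={\rm diag}\Big(\frac{d_i}{1+(z+\gamma(\bar d))d_i}\Big).\tag{A4}$$

The series converges geometrically, uniformly in $N$. By (A3), its limit is unchanged if $J$ is replaced by the Hebbian matrix of fresh random patterns.

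For that matrix we use the Marchenko–Pastur theorem [24] in the following form. Let $\Lambda$ be a bounded deterministic diagonal matrix with a limiting eigenvalue distribution. Then $N^{-1}{\rm Tr}(\Lambda+z-\beta J(\xi))^{-1}$ converges almost surely, and its limit $g$ satisfies

$$g=\lim N^{-1}{\rm Tr}\big(\Lambda+z-\gamma(g)\big)^{-1}.$$

This holds for nonreal $z$, and by continuity for large real $z$.

Apply it with $\Lambda_{ii}=1/\max(d_i,\tau)+\gamma(\bar d)$. This changes $L$ by at most $\tau$, and hence (A4) by $O(\tau)$. Letting $\tau\to0$, we obtain for large $z$

$$g(z)=\theta\big(z+\gamma(\delta)-\gamma(g(z))\big),\qquad\theta(y)=\int\frac{x\,d\rho(x)}{1+xy}.\tag{A5}$$

Put $\zeta(y)=y+\gamma(\theta(y))-\gamma(\delta)$. Then $\zeta(0)=0$, and for $y>0$

$$\zeta'(y)=1-\frac{\alpha\beta^2}{(1-\beta\theta(y))^2}\int\frac{x^2\,d\rho(x)}{(1+xy)^2}\ \ge\ 1-\frac\alpha{(T-1)^2(1+y)^2}>0 .$$

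This is where $T\ge T_{\rm SG}$ is used. Thus $\zeta$ is an increasing bijection of $[0,\infty)$, and (A5) says that $g(\zeta(y))=\theta(y)$ for large $y$. Both sides are real analytic on $(0,\infty)$, so they agree there. Letting $y\to0$ gives $g(0)=\theta(0)=\delta$. ∎

## Appendix B. Construction of the Hidden Memory

Here we prove Lemma 2. Put $r=\lfloor\min(r_N,N^{1/4})\rfloor$, $J=J(\xi)$, $\lambda_N=\max(\lambda,J_{\max})$ and $K=\lambda_N-J\succeq0$. Then $\lambda_N\to\lambda$. We use the inequality $\mathbb E(\sum_ja_j\varepsilon_j)^4\le3|a|^4$ for independent uniform signs.

**Choice of signs.** Let $v\in\mathbb R^p$ have its first $r$ entries equal to $\pm r^{-1/2}$ and the rest zero. Averaging over the signs shows that they can be chosen with $\sum_i(\xi v)_i^4\le3N$.

Now take uniform random signs for $\eta$ on $B$. The variables $\eta^{\mathsf T}J\eta$ and $\eta\cdot\xi v$ have mean zero and variance $O(N)$. Also $\mathbb E\sum_i(K\eta)_i^4\le3\|K\|^4N$. We can therefore fix $\eta$ with

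$$\eta^{\mathsf T}K\eta/N\to\lambda\sigma,\qquad\eta\cdot\xi v=o(N),\qquad\sum_i(K\eta)_i^4=O(N).\tag{B1}$$

**Real-valued patterns.** Define

$$u=\frac{\sqrt N\,K\eta}{\sqrt{\eta^{\mathsf T}K\eta}},\qquad w=u-\xi v,\qquad Y=\xi+wv^{\mathsf T}=\xi(1-vv^{\mathsf T})+uv^{\mathsf T}.$$

Then

$$\tilde J:=\frac{YY^{\mathsf T}-p}N=J-\frac{(\xi v)(\xi v)^{\mathsf T}}N+\frac{K\eta\eta^{\mathsf T}K}{\eta^{\mathsf T}K\eta}.$$

By the Cauchy–Schwarz inequality the last term is at most $K$. Consequently

$$\tilde J\preceq\lambda_N,\qquad\eta^{\mathsf T}\tilde J\eta=\lambda_N|B|-(\eta\cdot\xi v)^2/N=\lambda|B|+o(N).\tag{B2}$$

**Rounding.** Let $\hat w_i=w_i$ if $|w_i|\le r^{1/4}$, and $\hat w_i=0$ otherwise. Since $\sum_iw_i^4=O(N)$,

$$|w-\hat w|^2\le r^{-1/2}\sum_iw_i^4=o(N).$$

Independently for each $i$ and each $\mu\le r$, overwrite $\xi_{i\mu}$ by the sign of $\hat w_iv_\mu$ with probability $t_i=|\hat w_i|/\sqrt r\le r^{-1/4}$. The resulting binary array is

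$$\xi'=\xi+\hat wv^{\mathsf T}-{\rm diag}(t_i)\,\xi P+X,$$

where $P$ projects on the first $r$ coordinates. The third term has norm $O(r^{-1/4}\sqrt N)$.

The matrix $X$ is supported on $r$ columns. Its entries are independent, centered, bounded by $2$, and of variance at most $4r^{-1/4}$. Thus $\mathbb EX^{\mathsf T}X$ is diagonal with entries at most $4r^{-1/4}N$, and each entry of $X^{\mathsf T}X$ has variance at most $16N$. It follows that

$$\mathbb E\|X\|^2\le4r^{-1/4}N+4r\sqrt N=o(N).$$

Some outcome therefore has $\|\xi'-Y\|=o(\sqrt N)$. For it $\|J(\xi')-\tilde J\|\to0$, and (B2) gives (7). ∎

## Appendix C. Upper Bound on the Partition Function

Here we prove Lemma 3. By continuity it suffices to treat a fixed rational $\beta<1$.

**Weakly correlated measures.** We first show that for each $\epsilon>0$ there is $\delta>0$ with the following property. Almost surely, for large $N$, every probability measure $\nu$ on $\{\pm1\}^N$ whose covariance satisfies $\|\chi\|_F^2\le\delta N^2$ obeys

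$$H(\nu)+\frac\beta2{\rm Tr}\,J(\xi)\chi\ \le\ \sum_is(m_i)+N\omega\big(\beta(1-q)\big)+\epsilon N,\tag{C1}$$

where $m$ is the mean of $\nu$ and $q=|m|^2/N$.

Fix an integer $n\ge2$ with $\beta(1+4/n)<1$. For $w\in\{j/n:|j|<n\}^N$, let $\pi_w$ be the product measure with mean $w$, and put $u_w=1-|w|^2/N+2/n$. For $n$ configurations $S^1,\dots,S^n$ define

$$Q_{ab}=\frac{(S^a-w)\cdot(S^b-w)}N,\qquad\mathcal E=\frac\beta{2N}\sum_a|\xi^{\mathsf T}(S^a-w)|^2,\qquad\mathcal A=\{Q\preceq u_w\}.$$

Linearize the squares with a standard Gaussian vector $z\in\mathbb R^n$ for each pattern, and use $\cosh x\le e^{x^2/2}$. On $\mathcal A$ this gives

$$\mathbb E_\xi e^{\mathcal E}\le\big(\mathbb E_ze^{\beta z^{\mathsf T}Qz/2}\big)^p=\det(1-\beta Q)^{-p/2}\le(1-\beta u_w)^{-np/2}.$$

There are fewer than $(2n)^N$ vectors $w$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $N$ all of them satisfy

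$$\big\langle1_{\mathcal A}e^{\mathcal E}\big\rangle_{\pi_w^{\otimes n}}\le(4n)^N(1-\beta u_w)^{-np/2}.\tag{C2}$$

Given $\nu$, round $m$ towards zero to a grid point $w$. Then $|m_i-w_i|\le1/n$ and $1-q+2/n\le u_w\le1-q+4/n$. The relative entropy between single spins of means $m_i$ and $w_i$ is at most $(m_i-w_i)^2/(1-w_i^2)\le1/n$. Hence

$$D(\nu\|\pi_w)\le\sum_is(m_i)-H(\nu)+N/n.\tag{C3}$$

Under $\nu^{\otimes n}$, the mean of $Q_{ab}$ is $(1-q)\delta_{ab}+|m-w|^2/N$. The mean matrix is therefore at most $u_w-1/n$. A diagonal entry has variance $4w^{\mathsf T}\chi w/N^2$. An off-diagonal entry has variance $[\|\chi\|_F^2+2(m-w)^{\mathsf T}\chi(m-w)]/N^2$. For $\delta\le1$ both are at most $4\sqrt\delta$. Chebyshev's inequality gives

$$\nu^{\otimes n}(\mathcal A^c)\le4n^4\sqrt\delta\le1/n$$

once $\delta$ is small enough.

Since $\|\xi\|=O(\sqrt N)$, we have $0\le\mathcal E\le CnN$, and so

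$$\langle1_{\mathcal A}\mathcal E\rangle_{\nu^{\otimes n}}\ge\frac{n\beta}2\big[{\rm Tr}\,J(\xi)\chi+p(1-q)\big]-CN.\tag{C4}$$

The Gibbs variational inequality, applied to the function $1_{\mathcal A}\mathcal E$, gives

$$\langle1_{\mathcal A}\mathcal E\rangle_{\nu^{\otimes n}}-nD(\nu\|\pi_w)\le\ln\Big(1+\big\langle1_{\mathcal A}e^{\mathcal E}\big\rangle_{\pi_w^{\otimes n}}\Big).$$

Insert (C2)–(C4) and divide by $n$. We obtain (C1) with the error $O(N\ln n/n)+o(N)$, which is below $\epsilon N$ if $n$ is chosen large.

**Decomposition of the Gibbs measure.** We use the pinning argument of [25]. Let $\mu$ be the Gibbs measure of $J$, let $k=\lceil\epsilon N\rceil$, and let $i_1,\dots,i_k$ be independent uniform sites. For each site $j$ the conditional mutual informations satisfy

$$\sum_{t=1}^kI(S_{i_t};S_j\mid S_{i_1},\dots,S_{i_{t-1}})\le\ln2 .$$

By Pinsker's inequality, the squared covariance of two spins is at most twice their mutual information. Sum over $j$ and average over $t$ and the sites. We find a set of fewer than $k$ sites such that the measures $\nu$, obtained from $\mu$ by conditioning on their spins, satisfy

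$$\mathbb E\|\chi\|_F^2\le2N^2/k\le2N/\epsilon .\tag{C5}$$

Here $\mathbb E$ averages over the values of the conditioned spins. The chain rule for entropy gives

$$\ln Z=H(\mu)+\frac\beta2\langle S^{\mathsf T}JS\rangle_\mu\le k\ln2+\mathbb E\Big[H(\nu)+\frac\beta2m^{\mathsf T}Jm+\frac\beta2{\rm Tr}\,J\chi\Big].$$

By (C5), replacing $J$ by $J(\xi)$ in the last term costs at most $\|J-J(\xi)\|_F\sqrt{2N/\epsilon}=o(N)$. Also by (C5), the measures with $\|\chi\|_F^2>\delta N^2$ have total weight $O(1/N)$. For them both sides of (C1) are $O(N)$, so they contribute an error $O(1)$. Applying (C1) to the others, we obtain

$$\ln Z\le\mathbb E[-G_{\rm TAP}(m)]+2\epsilon N+o(N)\le-\min G_{\rm TAP}+2\epsilon N+o(N).$$

The exceptional set of patterns does not depend on $J$. Letting $\epsilon\to0$ along a sequence completes the proof. ∎
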